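# Reducing Adversarially Robust Learning to Less Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a black-box learner that is robust against one adversary are needed to learn robustly against a stronger one. For every norm, increasing the radius by a fixed factor takes $\Theta(\log N)$ calls, where $N$ is the least number of small balls whose union is exactly the large ball. So unless the norm is polyhedral, no bounded number of calls can increase the radius at all. We also determine all pairs of symmetric convex perturbation sets that admit a reduction. For $\ell_\infty$ in $\mathbb R^n$, going from any radius $r$ to any $R>r$ takes $\Theta(n\log\log(4R/r))$ calls.

## 1 Introduction

Suppose an adversary may add any vector of a set $K\subseteq\mathbb R^n$, such as a norm ball, to a test point. A predictor $h:\mathbb R^n\to\{\pm1\}$ is *$K$-correct* on an example $(x,y)$ if $h=y$ on all of $x+K$. Its robust risk is
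$$\mathrm R_K(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[h\text{ is not }K\text{-correct on }(x,y)\big].$$

Montasser, Hanneke and Srebro (2020) showed that about $\log^2|\mathcal U|$ calls to a non-robust learner give robustness against an adversary with $|\mathcal U|$ perturbations per example. They also built an adversary for which $\Omega(\log|\mathcal U|)$ calls are necessary. Neither result covers norm balls: these have infinitely many perturbations, and the lower bound uses an artificial set system.

Their paper ends by asking whether weakly robust predictors can be boosted. This suggests a way to extend their reduction. A learner that is already robust at radius $0.99$ handles infinitely many perturbations in each call, so a few calls might be enough to reach radius $1$.

> *When does a learner that is robust against one adversary give robustness against a stronger one, and how many calls does this take?*

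**Related Work** Blum et al. (2022) boost learners that are robust on a small fraction of the data, but at *twice* the target radius. Our learners are robust on most of the data, but against a weaker adversary.

Montasser et al. (2019) showed that VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) obtained the optimal sample complexity. These algorithms call a robust empirical risk minimizer for the target adversary itself. Montasser (2026) also bounds the number of such calls from below by the dual VC dimension, again for a specially built adversary. Ashtiani et al. (2023) reduce robust learning for metric balls to non-robust learning when the target concept is robust at a strictly larger radius than is required of the learner. We assume no such slack.

**Main Results** Let $N(K,L)$ be the least number of translates of $L$ whose union is exactly $K$, or $\infty$ if there is no such finite family. Our first result gives matching bounds for each individual norm.

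**Theorem 3.1 (Informal).** *Fix $\lambda\in(0,1)$. For every norm ball $K$, learning $K$-robustly from a $\lambda K$-robust learner takes $\Theta(\log N(K,\lambda K))$ calls. This is finite if and only if $K$ is a polytope. The lower bound holds even for learners whose outputs have VC dimension 1.*

In particular, for $\ell_2$ in dimension at least two, no bounded number of calls leads from radius $0.99$ to radius $1$. A learner for some other convex adversary does not help either, by the following classification.

**Theorem 4.1 (Informal).** *For symmetric convex sets $K$ and $L$, a bounded number of calls to an $L$-robust learner suffices for $K$-robust learning if and only if $K$ is a finite union of translates of $L$.*

The case $L=\{0\}$ shows that the reduction of Montasser et al. (2020) extends to no norm ball with a number of calls depending only on the ball. Covering thus decides whether a reduction exists. For large ratios of radii, however, one can do much better than covering.

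**Theorem 4.3 (Informal).** *For $\ell_\infty$ in $\mathbb R^n$ and all $0<r<R$, going from radius $r$ to radius $R$ takes $\Theta(n\log\log(4R/r))$ calls.*

## 2 Preliminaries

A *shape* is a nonempty compact convex set $K\subseteq\mathbb R^n$ with $K=-K$. We allow $K=\{0\}$, which gives non-robust learning. A translate of $L$ is *admissible* if it lies inside $K$. We will often use that
$$K\cap(2u+K)=\{u\}\quad\text{for every extreme point }u\text{ of }K.\tag{1}$$
Indeed, if $z$ is in the intersection, then $z$ and $2u-z$ lie in $K$ and have midpoint $u$.

Fix any constant $\eta\in(0,1/10]$ and put $\beta=\eta/4$. Other constants may depend on $\eta$. We write $\log$ for $\log_2$ and suppress the usual measurability qualifications.

**Definition 2.1 (Robust Learner).** An *$L$-robust learner* for a concept $c$, with sample size $s$, is a map $\mathcal A$ from $s$-tuples of examples to predictors such that
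$$\mathbb E_{S\sim\mathcal D^s}\,\mathrm R_L(\mathcal A(S);\mathcal D)\le\eta\qquad\text{whenever }\mathrm R_L(c;\mathcal D)=0 .$$
A learner for a class is a learner for each of its concepts. We write $\mathrm{vc}(\mathcal A)$ for the VC dimension of the set of outputs of $\mathcal A$.

**Definition 2.2 (Oracle Complexity).** $\mathrm{OC}(K,L)$ is the least $T$, or $\infty$, for which the following holds. For every $s$ there are a finite $m$ and a randomized algorithm that draws $m$ examples from $\mathcal D$, makes at most $T$ adaptive calls to $\mathcal A$, and outputs $f$ with $\mathbb E\,\mathrm R_K(f;\mathcal D)\le1/10$. It must do so for every concept $c$, every $L$-robust learner $\mathcal A$ for $c$ with sample size $s$, and every $\mathcal D$ with $\mathrm R_K(c;\mathcal D)=0$.

The algorithm knows $K$ and $L$. It may call $\mathcal A$ on arbitrary examples, sees each returned predictor in full, and has unlimited computation. As in Montasser et al. (2020), it does not know the target class.

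**Lemma 2.3.** *A polytope $P$ with $V$ vertices is a union of at most $\binom{\lceil V/\lambda\rceil+V}{V}$ translates of $\lambda P$, for every $\lambda\in(0,1)$.*

The proof is in the Appendix.

## 3 Learning with a Learner for a Smaller Radius

**Theorem 3.1.** *There is a constant $C$, and for every $\lambda\in(0,1)$ a constant $c_\lambda>0$, such that the unit ball $K$ of every norm on every $\mathbb R^n$ satisfies*
$$c_\lambda\log N(K,\lambda K)\le\mathrm{OC}(K,\lambda K)\le C\log N(K,\lambda K).$$
*These quantities are finite if and only if $K$ is a polytope. The lower bound holds even if only learners with $\mathrm{vc}(\mathcal A)\le1$ are allowed.*

Comparing volumes gives $N(K,\lambda K)\ge\lambda^{-n}$, so every norm needs $\Omega_\lambda(n)$ calls. By Lemma 2.3 this is tight for $\ell_1$. For $\ell_p$ with $1<p<\infty$ and $n\ge2$, the oracle complexity is infinite.

The upper bound adapts the inflate-and-boost method of Montasser et al. (2020). We state it in a form that will also serve in Section 4.1. Let $\mu$ be a distribution on a finite set $\Sigma$ of shifts $v$ with $v+L\subseteq K$, and define
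$$\mathrm{err}_\mu(h;x,y)=\mu\{v: h\text{ is not }L\text{-correct on }(x+v,y)\}.$$

> **Algorithm 1: Shift, Boost and Decode**
>
> **Input:** examples $(x_i,y_i)_{i\le m}$, learner $\mathcal A$, distribution $\mu$, parameters $p$ and $T$.
> 1. Give weight $\mu(v)/m$ to each example $(x_i+v,y_i)$.
> 2. Repeat $T$ times: call $\mathcal A$ on $s$ draws from the normalized weights, and multiply by $9$ the weight of each example on which its output is not $L$-correct.
> 3. Let $h$ be the majority vote of the $T$ outputs.
>
> **Output:** $f$, where $f(z)=+1$ if and only if $z\in x+K$ for some $x\in\mathbb R^n$ with $\mathrm{err}_\mu(h;x,+1)<p$.

**Lemma 3.2.** *Let $p>0$. Suppose that for every predictor $h$, whenever $x+K$ and $x'+K$ intersect, one of $\mathrm{err}_\mu(h;x,+1)$ and $\mathrm{err}_\mu(h;x',-1)$ is at least $p$. Then Algorithm 1 has expected robust risk at most $1/10$ with $T=O(\log(2/p))$ calls and $m=\tilde O(sT\log(2|\Sigma|))$ examples. In particular, $\mathrm{OC}(K,L)=O(\log(2N(K,L)))$.*

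The proof is in the Appendix.

### 3.1 A Lower Bound on the Oracle Complexity

We first describe the strategy. Our learner holds a random sequence of predictors and returns the first one that is good enough. This device comes from Montasser et al. (2020) and the boosting lower bound of Freund (1995). Until the sequence ends, the reduction cannot tell which of two intersecting, oppositely labeled balls is real. Touching balls were used in this way by Montasser et al. (2019). The new task is to find long sequences of this kind in a prescribed geometry. The next definition says what is needed.

**Definition 3.3 (Hiding Scheme).** A *hiding scheme of depth $k$* for $(K,L)$ consists of a random example $(x,y)$, random *clues* $G_1,\dots,G_k$, and predictors $g_1,\dots,g_{k+1}$. For $t\le k$, $g_t$ is determined by $G_{\le t}$. The predictor $g_{k+1}$ is determined by $(x,y)$ and is $K$-correct on it.

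If $L\ne\{0\}$, the *relevant* examples are the pairs $(z,y)$ with $z+L\subseteq x+K$. If $L=\{0\}$, they are all pairs $(z,g_{k+1}(z))$. We require:

- **(H1)** For each $t\le k$, given $(x,y,G_{<t})$, each relevant example has conditional probability at most $\beta$ that $g_t$ is not $L$-correct on it.
- **(H2)** Given all the clues, $(x,y)$ is uniform on two examples $(x^+,+1)$ and $(x^-,-1)$ such that $x^++K$ and $x^-+K$ intersect.

**Lemma 3.4.** *A hiding scheme of depth $k$ implies $\mathrm{OC}(K,L)>k/10$, witnessed by learners with at most $k+1$ outputs. If always $g_1\le\dots\le g_{k+1}$, these learners have $\mathrm{vc}(\mathcal A)\le1$.*

*Proof.* Put $s=\lceil2\eta^{-2}\ln(k+2)\rceil$. Fix a reduction with $m$ examples and $T\le k/10$ calls.

**Construction.** Choose a cube $Q$ that contains both $x^++K$ and $x^-+K$ with probability at least $0.99$, and call the clues *ambiguous* when it does. Condition the scheme on $x+K\subseteq Q$. This event depends only on $x$, so (H1) still holds. The clues are still ambiguous with probability at least $0.99$, and (H2) holds for ambiguous clues.

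Place $M$ independent copies of the scheme in disjoint translates of $Q$. Let $(x_i,y_i)$ be the translated example of copy $i$, and let $\mathcal D$ be uniform on these $M$ examples. Let $h_t$ equal the translated $g_t$ on each cube, and $+1$ elsewhere.

If $L=\{0\}$, put $c=h_{k+1}$. Otherwise fix a nonzero $v\in L$. Let $c=y_i$ on $x_i+K$, and elsewhere let $c(z)=+1$ exactly when $\langle z,v\rangle$ is rational. A translate of $L$ that is not contained in $\bigcup_i(x_i+K)$ has a relative interior point outside this closed set. It therefore contains a segment parallel to $v$ on which $c$ takes both values. So for $L\neq\{0\}$, by connectedness, $c$ is $L$-correct only on the relevant examples of the copies. In both cases $c$ is determined by the pairs $(x_i,y_i)$, and $\mathrm R_K(c;\mathcal D)=0$.

Call an example *$t$-bad* if $c$ is $L$-correct on it and $h_t$ is not. Every $t$-bad example is relevant for some copy, and no example is $(k+1)$-bad. The learner $\mathcal A$ returns $h_t$ for the least $t$ such that at most $\eta s/2$ entries of its input are $t$-bad. By Hoeffding's maximal inequality, on any distribution where $c$ has zero $L$-robust risk, its expected $L$-robust risk is at most
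$$\eta/2+\sqrt{\ln(k+1)/(2s)}\le\eta .$$
Thus $\mathcal A$ is an $L$-robust learner for $c$. If the $g_t$ increase pointwise, so do the $h_t$, and then they cannot shatter two points.

**The calls make slow progress.** Let $\mathcal F_t$ be generated by all the $(x_i,y_i)$, the training sample, the coins of the reduction, and the first $t$ clues of every copy. Let $\tau_j$ be the largest index returned in the first $j$ calls, with $\tau_0=0$. By induction on $j$, for $t\le k$ the event $\{\tau_j\le t\}$ is in $\mathcal F_t$, and on this event the next input to $\mathcal A$ is determined by $\mathcal F_t$.

Suppose $\tau_j<t\le k$. By (H1), given $\mathcal F_{t-1}$, the next input has at most $\beta s=\eta s/4$ entries that are $t$-bad in expectation. By Markov's inequality, index $t$ is acceptable to $\mathcal A$ with conditional probability at least $1/2$. Index $k+1$ is always acceptable. Hence $\mathbb E[\tau_{j+1}-\tau_j]\le2$, and
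$$\Pr[\tau_T=k+1]\le 2T/(k+1)\le1/5 .$$

**Slow progress implies error.** Modify the run so that it stops with a constant output if a call would return index $k+1$. Given all the clues, the modified run can be simulated by inspecting $(x_i,y_i)$ only for copies whose cube contains a training point or a queried point. There are at most $m+sT$ such copies.

Given the clues, the pairs $(x_i,y_i)$ are independent, so each uninspected pair keeps its conditional law. By (H2), the output fails on each uninspected ambiguous copy with conditional probability at least $1/2$. For large $M$, the modified run therefore has expected risk at least
$$\tfrac12\big(0.99-(m+sT)/M\big)\ge0.4 .$$
The actual run has expected risk at least $0.4-0.2>1/10$. Some fixed outcome $(c,\mathcal A,\mathcal D)$ thus defeats the reduction. ∎

Our first scheme surrounds one positive ball with many negative balls.

**Lemma 3.5.** *Let $L\ne\{0\}$ and $J\ge1$. Let $u_1,\dots,u_H\in K$, with repetitions allowed. Suppose every admissible translate of $L$ meets $2u_i+K$ for at most $J$ indices $i$. Then, even for learners with $\mathrm{vc}(\mathcal A)\le1$,*
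$$\mathrm{OC}(K,L)>\frac1{10}\left\lfloor\frac{\log H}{\log\lceil J/\beta\rceil}\right\rfloor .$$

*Proof.* Put $b=\lceil J/\beta\rceil$ and $k=\lfloor\log_bH\rfloor$. Index $b^k$ of the points by the strings in $[b]^k$. Draw $\sigma\in[b]^k$ and $y$ uniformly and independently. Let $x=0$ if $y=+1$, and $x=2u_\sigma$ otherwise. The clues are $G_t=\sigma_t$.

Let $g_t=-1$ exactly on the union of the sets $2u_{\sigma'}+K$ with $\sigma'_{\le t}=\sigma_{\le t}$. If $y=+1$, let $g_{k+1}\equiv+1$. If $y=-1$, let $g_{k+1}=-1$ exactly on $x+K$. These predictors increase pointwise.

If $y=-1$, every $g_t$ is $L$-correct on all relevant examples. If $y=+1$, then $g_t$ can fail on a given relevant example only if $\sigma_t$ is the $t$-th letter of one of at most $J$ fixed strings. This has conditional probability at most $J/b\le\beta$, which proves (H1). Both $K$ and $2u_\sigma+K$ contain $u_\sigma$, which gives (H2). Apply Lemma 3.4. ∎

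It remains to find such points whenever the covering number is large. The sets $K\cap(2u+K)$ are the regions of Macbeath (1952), and we need many of them such that each small ball meets only a few. The main observation is that an optimal cover also serves as a net for the family of all admissible balls. We combine this with rounding of fractional covers (Lovász, 1975) and iterative reweighting (Chazelle and Welzl, 1989).

**Lemma 3.6.** *For every $\lambda\in(0,1)$ there are integers $q$ and $N_0$ with the following property. If $K$ is a shape and $N=N(K,\lambda K)$ satisfies $N_0\le N<\infty$, then the hypothesis of Lemma 3.5 holds with $L=\lambda K$, $H=\lfloor N^{1/(3q)}\rfloor$ and $J=4q$.*

*Proof.* For $v,u\in K$ and $\theta\in(0,1)$, write $v\prec_\theta u$ if $u\in\theta v+(1-\theta)K$. By convexity,
$$w\prec_\theta v\ \text{ and }\ v\prec_{\theta'}u\quad\Longrightarrow\quad w\prec_{\theta\theta'}u.\tag{2}$$
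Call $W\subseteq K$ a *$\theta$-base* if every $u\in K$ has some $w\in W$ with $w\prec_\theta u$. The admissible translates of $(1-\theta)K$ are exactly the sets $\theta v+(1-\theta)K$ with $v\in K$. So the smallest $\theta$-base has size $N(K,(1-\theta)K)$.

Put $\gamma=1-\lambda$ and $\delta=\gamma^2/2$, and choose $q$ with $(1-\gamma\delta)^q\le\lambda$. By convexity, $N(K,\alpha K)$ is nonincreasing in $\alpha\in(0,1)$. Covering each piece of a cover gives $N(K,\alpha\alpha'K)\le N(K,\alpha K)N(K,\alpha'K)$. Therefore
$$\text{every }\gamma\delta\text{-base has at least }N^{1/q}\text{ points.}\tag{3}$$

Fix a $\gamma$-base $W$ of size $N$. We claim that for every distribution $\pi$ on $W$, some $u\in W$ satisfies
$$\pi\{w:w\prec_\delta u\}\le H^{-2}.\tag{4}$$
Suppose not, and draw $\lceil H^2\ln N\rceil$ points from $\pi$. For each $u\in W$, the probability that no drawn $w$ has $w\prec_\delta u$ is less than $1/N$. So some outcome contains such a $w$ for every $u\in W$. By (2), that outcome is a $\gamma\delta$-base. Its size is at most $N^{2/(3q)}\ln N+1$, which contradicts (3) when $N_0$ is large.

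Now give each $w\in W$ weight $1$. For $i=1,\dots,H$, choose $u_i$ by applying (4) to the normalized weights, and multiply by $H$ the weight of every $w\prec_\delta u_i$. Each step multiplies the total weight by at most $1+1/H$, so the final total is at most $eN$. Each $w$ thus satisfies $w\prec_\delta u_i$ for at most $\ln(eN)/\ln H\le4q$ indices, when $N_0$ is large.

Finally, take an admissible translate $\gamma v+\lambda K$, and choose $w\in W$ with $w\prec_\gamma v$. If the translate meets $2u_i+K$, then $2u_i\in\gamma v+(1+\lambda)K$. This says that $v\prec_{\gamma/2}u_i$. By (2), $w\prec_\delta u_i$, which holds for at most $4q$ indices. ∎

*Proof of Theorem 3.1.* The upper bound is Lemma 3.2.

Suppose $K$ is not a polytope, so it has infinitely many extreme points. If an extreme point $u$ lies in $(1-\lambda)v+\lambda K$ with $v\in K$, then $v=u$. So each admissible translate contains at most one extreme point, and $N(K,\lambda K)=\infty$. By (1), Lemma 3.5 applies with $J=1$ and every $H$. Hence $\mathrm{OC}(K,\lambda K)=\infty$.

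If $K$ is a polytope, then $N=N(K,\lambda K)$ is finite by Lemma 2.3. Lemmas 3.5 and 3.6 give $\mathrm{OC}(K,\lambda K)\ge c_\lambda\log N$ once $N$ exceeds a constant depending only on $\lambda$. For smaller $N$, use $\mathrm{OC}\ge1$, which is Lemma 3.5 with $H=1$, and decrease $c_\lambda$. ∎

## 4 Learning with a Learner for a Different Adversary

We now let the two shapes be unrelated.

**Theorem 4.1.** *For shapes $K,L\subseteq\mathbb R^n$, the following are equivalent:*

1. $\mathrm{OC}(K,L)<\infty$.
2. *$K$ is a finite union of translates of $L$.*
3. *$K=L+P$ for a polytope $P$, and $L=L'+\rho P$ for some $\rho>0$ and some compact convex set $L'$.*

In words, an additional perturbation can be handled only if it is polyhedral and the learner already handles a small multiple of it. For example, let $n\ge2$. A Euclidean ball has no segment in its boundary, so it reduces to no shape other than itself. The sum of a Euclidean ball and a cube reduces to neither summand.

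Extreme points alone do not explain this theorem. An interval has only two, yet it does not reduce to $L=\{0\}$. The second obstruction is that two intervals can overlap at any of many *scales*. The next lemma hides the scale from someone who knows either interval. It controls posterior probabilities with Laplace noise, as in differential privacy (Dwork et al., 2006).

**Lemma 4.2.** *For every $k\ge1$ there is $\rho>0$ with $\log\log(1/\rho)=O(k)$ for which the following objects exist:*

- *random clues $G_1,\dots,G_k$ that together determine reals $a^-,a^+$ with $2\rho\le a^+-a^-\le1$;*
- *functions $\phi_t:\mathbb R\to\{\pm1\}$, each determined by $G_{\le t}$.*

*They have the following property. Let $y$ be an independent uniform sign and put $a=a^y$. Let $\psi=+1$ on $(-\infty,a)$ and $\psi=-1$ on $[a,\infty)$. Then for each $t\le k$, given $(a,y,G_{<t})$, each interval of length at most $\rho$ has conditional probability at most $\beta$ of containing a point where $\phi_t\ne\psi$.*

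*Proof.* Set
$$b=\lceil6e^2/\beta\rceil,\qquad C_0=1+\ln(2/\beta),\qquad B=\lceil4C_0k\rceil,\qquad\rho=B^{-b^k-1}.$$
Draw a level $\ell$ uniformly from $\{1,\dots,b^k\}$. Independently, draw $\zeta,Z_1,\dots,Z_k$ i.i.d. with density $e^{-|z|}/2$. Put $a^\pm=\zeta\pm B^{-\ell}$.

Split the levels into $b^t$ consecutive blocks of equal size, and let $I_t$ be the block containing $\ell$. Its largest and smallest scales are $D_t=B^{-\min I_t}$ and $d_t=B^{-\max I_t}$. The clue $G_t$ consists of
$$I_t,\qquad\text{the grid }\Gamma_t=\zeta+d_t\mathbb Z,\qquad\text{and}\qquad\xi_t=\zeta+kD_tZ_t .$$
The last clue also contains $\zeta$.

To define $\phi_t(z)$, choose a reference point. If $|z-\xi_t|>C_0kD_t$, it is $\xi_t$. Otherwise it is the point of $\Gamma_t$ nearest to $z$, with ties broken to the left. Let $\phi_t(z)=+1$ if $z$ is less than its reference point, and $-1$ otherwise.

**The level stays hidden.** Condition on $(a,y,G_{<t})$. For $j<t$ and $\ell\in I_{t-1}$, the number $B^{-\ell}$ is an integer multiple of $d_j$. So $\Gamma_j=a+d_j\mathbb Z$, and the grids give no further information. The posterior probability of $\ell\in I_{t-1}$ is therefore proportional to
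$$\exp\Big(-|\zeta_\ell|-\sum_{j<t}\frac{|\xi_j-\zeta_\ell|}{kD_j}\Big),\qquad\text{where }\zeta_\ell=a-yB^{-\ell}.$$
Any two of these values $\zeta_\ell$ differ by at most $1$, and by at most $D_j$ for each $j<t$. Hence the posterior probabilities are within a factor $e^2$ of each other. Each of the $b$ possible blocks $I_t$ has conditional probability at most $e^2/b$.

**Errors occur only at the scales of $I_t$.** Except with conditional probability $\beta/2$, we have $|Z_t|\le C_0-1$, and so $|\xi_t-a|\le C_0kD_t$. Assume this holds. Then $\phi_t(z)=\psi(z)$ whenever $|z-\xi_t|>C_0kD_t$. Since $a\in\Gamma_t$, they also agree whenever $|z-a|<d_t/2$. Thus a point of disagreement satisfies
$$d_t/2\le|z-a|\le2C_0kD_t\le BD_t/2 .$$
Fix a point $z_0$ of the given interval. We have $\rho\le d_t/4$ and $B\ge4$. So a disagreement in the interval forces $d_t/B\le|z_0-a|\le BD_t$, that is,
$$\min I_t-1\le-\log_B|z_0-a|\le\max I_t+1 .$$
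At most three of the possible blocks satisfy this. The total probability is at most $\beta/2+3e^2/b\le\beta$. ∎

For a linear functional $\theta$, possibly zero, let $P_\theta$ be the set of its maximizers over $P$. We use the following classical criterion (Schneider, 2014, Theorem 3.2.11).

> *Let $P$ be a polytope and $L$ a compact convex set. If $L_\theta$ contains a translate of $P_\theta$ whenever $P_\theta$ is an edge, then $L=L'+P$ for some compact convex set $L'$.*

*Proof of Theorem 4.1.* Under (3), Lemma 2.3 writes $(1+\rho)P$ as a finite union of translates of $\rho P$. Adding $L'$ gives (2). Lemma 3.2 shows that (2) implies (1).

Now assume (1). Fix $k\ge\max\{1,10\,\mathrm{OC}(K,L)\}$, so that by Lemma 3.4 there is no hiding scheme of depth $k$. Take $\rho$, $a$, $y$, $\phi_t$, $\psi$ and the clues from Lemma 4.2, and write $\phi_{k+1}=\psi$.

**The case $L=\{0\}$.** Suppose $K\ne\{0\}$. Choose a linear functional $\theta$ and $v\in K$ with $\theta(v)=\max_K\theta=1$. Let $x=(a-\rho-1)v$ if $y=+1$, and $x=(a+1)v$ otherwise. Let $g_t=\phi_t\circ\theta$.

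Then $g_{k+1}$ is $K$-correct on $(x,y)$, and Lemma 4.2 gives (H1). Also $x^--x^+\in[1,2]\,v\subseteq2K$, which gives (H2). This is a scheme of depth $k$, a contradiction. So $K=\{0\}$ and (3) holds.

From now on let $L\ne\{0\}$, and let $P=\{v:v+L\subseteq K\}$. This set is compact and convex.

**Step 1: $K=L+P$.** Suppose an extreme point $u$ of $K$ is not in $L+P$. By Equation (1), no admissible translate meets $2u+K$. Lemma 3.5 with $u_1=\dots=u_H=u$ and arbitrary $H$ then gives $\mathrm{OC}=\infty$. So the convex set $L+P\subseteq K$ contains every extreme point of $K$, and equals $K$.

**Step 2: $P$ is a polytope.** Let $v$ be an extreme point of $P$. By passing repeatedly to supporting hyperplanes, we find a sequence of linear functionals whose successive maximization over $P$ leaves only $v$. Extend the sequence until it also leaves a single point $l$ of $L$. Over $K=L+P$ it then leaves only $u=v+l$, so $u$ is extreme in $K$.

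If also $u=v'+l'$ with $v'\in P$ and $l'\in L$, then $u$ is the midpoint of $v+l'$ and $v'+l$. This forces $v'=v$. Thus $v+L$ is the only admissible translate containing $u$. If $P$ had infinitely many extreme points, Equation (1) and Lemma 3.5 with $J=1$ would give $\mathrm{OC}=\infty$.

**Step 3: $\rho P$ is a summand of $L$.** If not, the criterion gives $\theta$ such that $P_\theta$ is an edge $[v,v+\omega]$ and $L_\theta$ contains no translate of $[0,\rho\omega]$. We use this edge to build a scheme of depth $k$.

Let $\Pi$ be the orthogonal projection along $\omega$. Since $\theta(\omega)=0$, the set $\Pi K_\theta$ is a face of $\Pi K$. Choose an extreme point $w$ of this face, so $w$ is also extreme in $\Pi K$. The segment $E=K\cap\Pi^{-1}(w)$ is a fiber of $K_\theta=L_\theta+[v,v+\omega]$. So it contains a translate of $[0,\omega]$. An admissible translate $v'+L$ can meet $E$ only within $v'+L_\theta$, hence only in a segment shorter than $\rho\omega$. By symmetry the same holds for $-E$.

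Let $u$ be the endpoint of $E$ in direction $\omega$, and set
$$x=(a-\rho)\omega-u\ \text{ if }y=+1,\qquad x=a\omega+u\ \text{ if }y=-1 .$$
Identify the line $\mathbb R\omega$ with $\mathbb R$ by $\alpha\omega\mapsto\alpha$. The set $x+K$ meets this line in an interval of length at least $1$. The interval ends at $a-\rho$ if $y=+1$, and starts at $a$ if $y=-1$. Both candidate sets contain $a^-\omega$, which gives (H2).

The projection of $x+K$ is $\Pi K-w$ if $y=+1$, and $\Pi K+w$ if $y=-1$. By Equation (1), these two sets meet only at $0$. Off the line, let $g_t(z)=+1$ exactly when $\Pi z\in\Pi K-w$. This labels every point of $x+K$ off the line correctly. On the line, let $g_t=\phi_t$. Then $g_{k+1}$ is $K$-correct on $(x,y)$.

For a relevant example $(z,y)$, the set $z+L$ meets the line in an interval of length at most $\rho$, on which $\psi=y$. Lemma 4.2 gives (H1). We again have a scheme of depth $k$, a contradiction. This proves (3). ∎

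### 4.1 Tight Bounds for $\ell_\infty$ at All Radii

For the cube, covering costs $n\log(1/\lambda)$ calls when $\lambda$ is small. The optimal dependence on $\lambda$ is exponentially better. In particular, $c_\lambda$ in Theorem 3.1 cannot be an absolute constant.

**Theorem 4.3.** *For $K=[-1,1]^n$ and every $\lambda\in(0,1)$,*
$$\mathrm{OC}(K,\lambda K)=\Theta\big(n\log\log(4/\lambda)\big),$$
*with constants independent of $n$ and $\lambda$.*

The upper bound follows the idea of randomized smoothing (Cohen et al., 2019; Ashtiani et al., 2023). Its noise gives equal mass to each scale of distance from the boundary.

*Proof.* **Lower bound.** Lemma 3.5, applied to the $2^n$ corners with $J=1$, gives $\Omega(n)$ for every $\lambda$. So we may assume that $\lambda$ is below a small constant. We can then apply Lemma 4.2 with $k=\Omega(\log\log(4/\lambda))$ and $\rho\ge2\lambda$.

Take an independent copy of its clues for each coordinate $j$, with one common sign $y$. Let $x_j=a_j-\rho-1$ if $y=+1$, and $x_j=a_j+1$ otherwise. Reveal the $nk$ clues one coordinate after another. Both candidate cubes contain $(a_1^-,\dots,a_n^-)$, which gives (H2).

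At clue $t$ of coordinate $j$, define the predictor on $z$ as follows. Look for the first $i<j$ with $z_i\notin[a_i^-,a_i^+]$. Predict $+1$ if $z_i$ lies below this interval and $-1$ if it lies above. If there is no such $i$, predict $\phi_t^{(j)}(z_j)$. Let the final predictor be the constant $y$.

For $z\in x+K$, a prediction made by an earlier coordinate $i$ always equals $y$. So the predictor fails on a relevant example only if $\phi^{(j)}_t\ne\psi^{(j)}$ somewhere on the $j$-th side of the small cube. That side has length $2\lambda\le\rho$, so (H1) holds. Lemma 3.4 gives $\mathrm{OC}>nk/10$.

**Upper bound.** Define $\mu_1$ on $[-1+\lambda,1-\lambda]$ by giving mass $1/4$ to each endpoint and spreading the remaining half with density
$$\frac1{4(1-|v|)\ln(1/\lambda)}.$$
Then round the continuous part to a net of $O(1/\lambda)$ points of the interval, moving each point by at most $\lambda$.

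We claim that for each $u\in[-1,1]$ there is a coupling $(v,v')$ of $\mu_1$ with itself such that
$$\Pr\big[\,|v-v'-2u|\le2\lambda\,\big]\ge p_1:=\frac1{6\ln(e/\lambda)}.$$
By swapping $v$ and $v'$ we may assume $u\ge0$. Put $d=1-u$.

- If $d\le2\lambda$, match the atom $v=1-\lambda$ with the atom $v'=-1+\lambda$. This matches mass $1/4$, and $|v-v'-2u|=2|d-\lambda|\le2\lambda$.
- If $d>2\lambda$, match $v=u+\alpha$ with $v'=-u+\alpha$ for $|\alpha|\le d/2$, before rounding. Both points lie in the interval, and the density at each is at least $1/(6d\ln(1/\lambda))$. This matches mass at least $p_1$. Rounding changes $v-v'$ by at most $2\lambda$.

Now let $\mu=\mu_1^n$, and suppose $x+K$ and $x'+K$ intersect. Then $x'-x=2u$ for some $u\in K$. Under the product coupling, $x+v+\lambda K$ and $x'+v'+\lambda K$ intersect with probability at least $p_1^n$. When they do, no predictor is $\lambda K$-correct on both $(x+v,+1)$ and $(x'+v',-1)$. So Lemma 3.2 applies with $p=p_1^n/2$, and gives $O(n\log\log(4/\lambda))$ calls. ∎

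## 5 Discussion

For symmetric convex adversaries, inflating the sample and boosting works whenever any bounded reduction does. For a fixed ratio of radii, it also uses the optimal number of calls, up to a constant, in every norm. Several questions remain.

**Varying the Ratio** Theorem 3.1 is tight for each fixed $\lambda$, and Theorem 4.3 is tight uniformly in $\lambda$ for the cube. Is there one geometric quantity that gives the oracle complexity for all norms and all ratios?

**Learners of Bounded VC Dimension** The lower bound in Theorem 3.1 uses learners of VC dimension 1. The bounds based on Lemma 4.2 defeat $T$ calls with learners that have $O(T)$ outputs, and hence VC dimension $O(\log T)$. We do not determine which pairs become reducible when the number of calls may depend arbitrarily on $\mathrm{vc}(\mathcal A)$.

**Slack and Regular Targets** Our infinite lower bounds require robustness at exactly the radius promised for the target. If the target is robust on $(1+\varepsilon)K$, then by compactness finitely many translates of $\lambda K$ inside that set cover $K$, and Algorithm 1 applies. For $L\neq\{0\}$, our targets are also very irregular away from the data. Which regularity conditions on the target allow cheaper reductions?

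## A Appendix

*Proof of Lemma 2.3.* Let $M=\lceil V/\lambda\rceil$. Write $z\in P$ as a convex combination $\sum_i\alpha_iv_i$ of the vertices. Put $b_i=\lfloor M\alpha_i\rfloor/M$ and $b=\sum_ib_i$, so that $b\ge1-\lambda$. Let $v=\sum_ib_iv_i/b\in P$. Then
$$z-(1-\lambda)v=\sum_i\Big(\alpha_i-\frac{1-\lambda}{b}\,b_i\Big)v_i .$$
The coefficients are nonnegative and sum to $\lambda$. Hence $z\in(1-\lambda)v+\lambda P\subseteq P$. There are at most $\binom{M+V}{V}$ possible vectors $(b_i)$. ∎

*Proof of Lemma 3.2.* Almost surely the target is $L$-correct on every shifted example, so the guarantee of $\mathcal A$ applies in every round. Each round multiplies the expected total weight by at most $1+8\eta\le1.8$.

If $h$ is not $L$-correct on a shifted example, then at least half of the $T$ outputs are not. The weight of that example has then grown by a factor of at least $3^T$. Therefore
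$$\mathbb E\ \frac1m\sum_{i}\mathrm{err}_\mu(h;x_i,y_i)\le0.6^T .$$

The output $f$ is $K$-correct on every $(x,y)$ with $\mathrm{err}_\mu(h;x,y)<p$. For $y=+1$ this is the definition of $f$, and for $y=-1$ it follows from the hypothesis. By Markov's inequality, the expected empirical robust risk of $f$ is at most $0.6^T/p$. This is at most $1/20$ for some $T=O(\log(2/p))$.

Generalization follows by sample compression. The predictor $f$ is determined by the $sT$ examples passed to $\mathcal A$, each specified by a training index and a shift. For each of the $(m|\Sigma|)^{sT}$ specifications, the resulting predictor is independent of the remaining training examples. Hoeffding's maximal inequality gives
$$\mathbb E\,\mathrm R_K(f;\mathcal D)\le\frac1{20}+\frac{sT}{m}+\sqrt{\frac{sT\ln(m|\Sigma|)}{2(m-sT)}} .$$
This is at most $1/10$ for some $m=\tilde O(sT\log(2|\Sigma|))$.

For the last claim, let $\mu$ be uniform on the shifts of an exact cover of size $N=N(K,L)$, and let $p=1/N$. Then $\mathrm{err}_\mu(h;x,y)<p$ means that $h$ is $K$-correct on $(x,y)$, so the hypothesis holds. ∎
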